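\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}

\title{A Short Consistency Proof for Regulation-incorporated\\ Network-based Heterogeneity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Mixtures of conditional Gaussian graphical models describe sample groups that differ both in their gene networks and in how the genes are regulated. Li, Zhang and Ma fit such mixtures by penalized fusion, and state that a local maximizer of their objective recovers the number of groups, the parameters and the sparsity patterns. Their proof follows the EM iterates and needs a series of concentration and stability estimates. We give a short direct proof. Along every coordinate axis, the second derivative of the mixture log-likelihood is bounded below by a constant, whatever the responses are. Both the estimation error and the score can therefore be controlled by summing likelihood ratios over a lattice, and the fusion step is deterministic. The argument also removes the logarithmic factor from the rate, needs no irrepresentable condition, and works at a constant level of separation. An example shows that, if separability is required only at the observed samples, some bound on the regulators is necessary. The original proof uses such a bound implicitly.

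\vspace{9pt}
\noindent{\it Key words:} Gaussian graphical model, Hellinger affinity, Mixture model, Penalized fusion.
\end{quotation}

\section{Introduction}

Patients with one diagnosis often fall into molecularly distinct groups. When the groups are described by gene networks, a natural model is a mixture of Gaussian graphical models. Hao et al.\ (2018) studied this model for a known number of groups. Ren et al.\ (2022) let the data choose that number through the concave fusion penalty of Ma and Huang (2017). Li, Zhang and Ma (2023), hereafter LZM, added a sparse regression of the expressions on their regulators. Their main theorem gives grouping, estimation and selection consistency in diverging dimension.

The proof in LZM belongs to the line of EM analyses of Balakrishnan et al.\ (2017) and Hao et al.\ (2018). It establishes strong concavity of the EM surrogate, imports a gradient stability lemma from Ren et al.\ (2022), and shows that the iterates contract. Two further arguments handle the zeros of the coefficient matrices and of the precision matrices, and a last one handles the fusion penalty. We know of no shorter proof in the literature.

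In this article we work with the observed likelihood directly. Three short lemmas replace the EM analysis and all of the concentration estimates, and one argument covers both kinds of zeros. No lemma of the papers above is used. The only outside result beyond elementary probability is the hypercontractive moment inequality for a quadratic polynomial in Gaussian variables.

The ingredients have a history. Bounding an estimator by summing Hellinger affinities over a discrete set goes back to Le Cam (1973) and Barron and Cover (1991). Zhang (2006) and Brinda and Klusowski (2018) obtain rates without logarithms in this way for estimators on a grid. Brinda and Klusowski also compare a function with its grid values through second derivatives, and Chatterjee and Barron (2014) use rounding to a lattice for penalized graphical models. Lemma 1 below is a consequence of the missing information identity of Louis (1982). Lemma 2 extends to separated mixtures a moment argument that Devroye et al.\ (2018, Lemma 3.1) use for two Gaussians; much finer bounds of this kind are available in fixed dimension (Nguyen et al., 2026). The plan of constructing an oracle estimator and then checking local maximality is that of Fan and Lv (2011), Ma and Huang (2017) and LZM. Merging nearby components at their weighted mean is familiar from order selection (Chen and Khalili, 2008; Manole and Khalili, 2021). What we add is the observation that one deterministic, coordinatewise curvature bound ties these ideas together and yields the rate and the selection property at once.

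Section 2 sets up the model, explains the argument and states the results. Section 3 gives an example concerning the separability condition, and Section 4 concludes. Complete proofs are in the Appendix.

\section{Methods}

The regulators $x_1,\dots,x_n\in\R^{q+1}$ are deterministic, have first entry $1$, and form the rows of $X$. For a $p\times(q+1)$ matrix $\Gamma$ and a symmetric positive definite $p\times p$ matrix $\Theta$, put $\Upsilon=\mathrm{vec}(\Gamma,\Theta)$ and let $f(y;x,\Upsilon)$ be the density of $N(\Gamma x,\Theta^{-1})$. The expressions $y_1,\dots,y_n\in\R^p$ are independent, and $y_i$ has density
\[
f^*=\sum_{k=1}^{K_0}\pi_k^*f_k^*,\qquad f_k^*=f(\,\cdot\,;x,\Upsilon_k^*),\qquad\text{at }x=x_i .
\]
Write $L_k=\pi_k^*f_k^*/f^*$ for the posterior probability of group $k$. The number $K_0$ is fixed and $\min_k\pi_k^*\ge\pi_0$ for a constant $\pi_0>0$. Both conventions are implicit in LZM, whose proof drops powers of $K_0$ and bounds the average posterior weights from below. The dimensions and parameters may change with $n$, and $\log p+\log q>0$. For vectors, $\|\cdot\|$ is the Euclidean norm.

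Given $K>K_0$, components $\Omega_l=\mathrm{vec}(\Gamma_l,\Theta_l)$ and a probability vector $\pi$, the objective of LZM is
\begin{equation}\label{obj}
\cL(\Omega,\pi)=\frac1n\sum_{i=1}^n\log\sum_{l=1}^K\pi_lf(y_i;x_i,\Omega_l)-\cP(\Omega),
\end{equation}
where
\[
\cP(\Omega)=\sum_{l}\sum_{j\ne m}p(|\theta_{jm,l}|,\lambda_1)+\sum_{l}\sum_{j,m}p(|\gamma_{jm,l}|,\lambda_2)+\sum_{l<l'}p(\|\Omega_l-\Omega_{l'}\|,\lambda_3).
\]
For an estimate $\hat\Omega$, the number of distinct components is denoted by $\hat K_0$, and their values by $\hat\Upsilon_k=\mathrm{vec}(\hat\Gamma_k,\hat\Theta_k)$.

\medskip
\noindent{\bf Rationale}
In any single parameter, the second derivative of a Gaussian log-density does not involve $y$, and mixing can only add convexity. So the log-likelihood cannot have a sharp peak along a coordinate axis. This has two consequences. First, its maximum over a cube of side $n^{-1/2}$ is nearly attained at a vertex. Uniform bounds thus reduce to a sum over lattice points, which we bound in expectation. Second, a large partial derivative at the estimator would force a large likelihood a short step away, and the same lattice sum rules this out. Once the score is small, the kinks of the penalty hold the zeros at zero and keep duplicate components together.

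\subsection{Theoretical properties}

Let $\cD_k$ be the support of $\Gamma_k^*$ and $\cS_k$ the off-diagonal support of $\Theta_k^*$. Define $\hat\cD_k$ and $\hat\cS_k$ likewise from the estimates. Put $d=\max_k|\cD_k|$, $s=\max_k|\cS_k|$ and
\[
\epsilon_n=\sqrt{(d+s+p)(\log p+\log q)/n}.
\]
The conditions of LZM are as follows.

\begin{enumerate}
\item[(C1)] The eigenvalues of every $\Theta_k^*$ lie between constants $\beta_1>0$ and $\beta_2$.

\item[(C2)] The maximum absolute row sums $\|\Theta_k^*\|_\infty$ and $\|\Gamma_k^*\|_\infty$ are bounded.

\item[(C3)] Let $X_{\cD_k}$ consist of the columns of $X$ that occur in $\cD_k$, and $X_{\cD_k^C}$ of the others. Let $G_k$ be the diagonal matrix whose $i$th entry is $\int L_kf_k^*\,dy$ at $x=x_i$.

(i) The columns of $X$ have norm $O(\sqrt n)$, uniformly, and $\lambda_{\min}(X_{\cD_k}^TG_kX_{\cD_k}/n)\ge C_0>0$.

(ii) $\|(X_{\cD_k^C}^TG_kX_{\cD_k})(X_{\cD_k}^TG_kX_{\cD_k})^{-1}\|_{2,\infty}=O(n^{\alpha_1})$ for some $\alpha_1\in[0,1/2)$.

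\item[(C4)] The true entries indexed by $\cD_k$ and $\cS_k$ exceed $(a+0.5)\max\{\lambda_1,\lambda_2\}$ in absolute value, and $\|\Upsilon_k^*-\Upsilon_{k'}^*\|>(a+0.5)\lambda_3$ for $k\ne k'$.

\item[(C5)] $\lambda_1,\lambda_2,\lambda_3\gg\epsilon_n$.

\item[(C6)] For a small $\gamma>0$, at each design point and for all $j\ne k$,
\[
L_jL_k\le\frac{\gamma}{24(K_0-1)\sqrt{\max\{W,W',W''\}}}.
\]
Here $W$, $W'$ and $W''$ are the suprema over $k$ and $t\in[0,1]$ of $\E(\|\delta_{t,k}\|^2\|Z\|_F^2)$, with $Z$ equal to $\Theta_k^*(y-\Gamma_k^*x)x^T$, $\Theta_k^{*-1}$ and $(y-\Gamma_k^*x)(y-\Gamma_k^*x)^T$, respectively. The vector $\delta_{t,k}$ is the gradient of $\log f(y;x,\cdot)$ at $\Upsilon_k^*+t(\Upsilon_k-\Upsilon_k^*)$, for $\Upsilon$ in a small ball around $\Upsilon^*$.

\item[(C7)] $\rho(t)=p(t,\lambda)/\lambda$ is concave and continuously differentiable on $[0,\infty)$, satisfies $\rho'(0+)=1$, and is constant for $t\ge a\lambda$.
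\end{enumerate}
In (C7), LZM print $\rho(0+)=1$, but their proof uses $\rho'(0+)=1$, as holds for SCAD and MCP. In (C6), it will be enough that $\gamma\le p\beta_1\pi_0^{3/2}/20$.

Condition (C6) does not say for which $y$ the inequality is required. Its source, Hao et al.\ (2018, Condition 3.2), requires it almost surely, and we read it that way in Theorem 1. A weaker reading is treated below.

\begin{theorem}[LZM, Theorem 1]
Assume (C1)--(C7) and $\epsilon_n\to0$. With probability tending to $1$, the objective \eqref{obj} has a local maximizer for which, after relabeling,
\begin{enumerate}
\item $\hat K_0=K_0$;
\item $\sum_{k}(\|\hat\Gamma_k-\Gamma_k^*\|_F+\|\hat\Theta_k-\Theta_k^*\|_F)=O_p(\epsilon_n)$;
\item $\hat\cD_k=\cD_k$ and $\hat\cS_k=\cS_k$ for every $k$.
\end{enumerate}
\end{theorem}

The almost sure form of (C6) is very restrictive. For $K_0\ge2$ it cannot hold once $\gamma/p$ is small enough (Section 5.2), so a proof for that form alone would have little content. LZM describe the condition as saying that the posterior probabilities of a sample are near $0$ or $1$. This suggests the \emph{sample form} of (C6): the inequality holds at $(y_i,x_i)$ with probability tending to $1$, uniformly in $i$. To treat both forms we use the following condition, in which
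\[
B^2=\max\Big\{1,\ \max_{i,j,k}\sum_{m:(j,m)\in\cD_k}x_{im}^2\Big\}
\]
measures the size of the regulators that act on a single gene.

\begin{enumerate}
\item[(C6$'$)] If $K_0\ge2$, then

(i) $\int(1-L_k)f_k^*\,dy\le1/400$ for every $k$ and every design point;

(ii) $B^2(d+s+p)/n\to0$.
\end{enumerate}
Part (i) asks only for constant separation. For two equally likely groups with identity covariance, the integral is at most $\frac12\int\sqrt{f_1^*f_2^*}\,dy$, so a distance of $7$ between the means suffices in every dimension.

\begin{theorem}
Let $r_n=\sqrt{(d+s+p+\log q)/n}$. Assume (C1), (C3)(i), (C4), (C6$'$) and (C7), and suppose that $r_n\to0$ and $\lambda_1,\lambda_2,\lambda_3\gg r_n$. Then the conclusions of Theorem 1 hold, and the error in conclusion 2 is $O_p(\sqrt{(d+s+p)/n})$.
\end{theorem}

\begin{proposition}
Assume (C1) and $\epsilon_n\to0$.
\begin{enumerate}
\item[(a)] Either form of (C6) implies (C6$'$)(i) for large $n$.
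\item[(b)] The almost sure form of (C6) implies (C6$'$)(ii).
\item[(c)] If the entries of $X$ are bounded, then (C2), (C4) and (C5) imply (C6$'$)(ii).
\end{enumerate}
\end{proposition}

Since $r_n=O(\epsilon_n)$, Theorem 2 and parts (a) and (b) prove Theorem 1 with no added condition. They also prove it under the sample form of (C6) whenever (C6$'$)(ii) holds. This covers bounded regulators, such as methylation levels and copy number calls, and every design with $B^2=O(\log p+\log q)$. The proof in LZM uses more than this without listing it: Step 1 of its Result 1 takes the matrices $x_{i\cD_k}x_{i\cD_k}^T$ to be bounded, which gives $B=O(1)$.

\section{Example}

We show that, under the sample form of (C6), the conclusion of Theorem 1 can fail if nothing like (C6$'$)(ii) is assumed. The example is not used in the proofs.

Take $K_0=2$, equal weights, $q=1$, $p=\lfloor\sqrt n\rfloor$ and $\Theta_1^*=\Theta_2^*=I$. Let $\Gamma_1^*=-\Gamma_2^*$ be the $p\times2$ matrix of ones. Let $x_1=(1,\sqrt n)^T$ and $x_i=(1,0)^T$ for $i\ge2$. Use MCP with $\lambda_1=\lambda_2=\lambda_3=n^{-1/8}$.

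Here $\epsilon_n\asymp n^{-1/4}\sqrt{\log n}$, $X^TX/n\to I$ and $G_k\succeq I/2$, and no column is inactive. So (C1)--(C5) and (C7) hold. With probability tending to $1$, we have $|\mathbf 1^Ty_i|\ge p/2$ for all $i$, and then
\[
L_1L_2\le\exp(-2|y_i^T\Gamma_1^*x_i|)\le e^{-p}.
\]
As $W$, $W'$ and $W''$ grow only polynomially in $n$, the inequality in (C6) holds at all samples simultaneously.

Suppose a local maximizer satisfies conclusions 1 and 2. Moving all copies of $\hat\Gamma_k$ together by a small amount leaves the penalty unchanged. Hence, with $\hat L_{ik}$ the fitted posterior probabilities of the two groups,
\[
\sum_{i=1}^n\hat L_{ik}(y_i-\hat\Gamma_kx_i)x_i^T=0,\qquad k=1,2.
\]
If both groups have positive weight, the second column gives $\hat\Gamma_1x_1=y_1=\hat\Gamma_2x_1$. This is impossible, because all entries of $\hat\Gamma_1-\hat\Gamma_2$ are close to $2$. If group $k$ has all the weight, the first column of $\hat\Gamma_k$ is the mean of $y_2,\dots,y_n$. Its first entry then tends to $0$ in probability, and not to $\pm1$. So no such local maximizer exists.

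\section{Discussion}

Consistency in this model follows from a one-sided curvature bound and a lower bound on the Hellinger distance. Neither local concavity of the likelihood nor convergence of an algorithm has to be established. The same route should be available for other mixtures whose component log-densities have curvature bounded below along each coordinate. Like the theorem of LZM, our results assert that a good local maximizer exists. They do not say that a particular algorithm finds it. We have also not tried to optimize the constant $1/400$ or the growth allowed for $B$.

\begin{thebibliography}{99}
\bibitem{BWY} Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. {\it Ann. Statist.} 45, 77--120.
\bibitem{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory} 37, 1034--1054.
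\bibitem{BK} Brinda, W. D. and Klusowski, J. M. (2018). Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087.
\bibitem{CB} Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. {\it Proc. IEEE Int. Symp. Inform. Theory}.
\bibitem{CK} Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. {\it J. Amer. Statist. Assoc.} 103, 1674--1683.
\bibitem{DMR} Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
\bibitem{FL} Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. {\it IEEE Trans. Inform. Theory} 57, 5467--5484.
\bibitem{Hao} Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. {\it J. Mach. Learn. Res.} 18. arXiv:1611.09391.
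\bibitem{Jan} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.
\bibitem{LZM} Li, R., Zhang, Q. and Ma, S. (2023). Regulation-incorporated gene expression network-based heterogeneity analysis. arXiv:2308.03946. Journal version: {\it Statist. Sinica} 36 (2026), 373--394. Our references to conditions and proofs are to the arXiv version.
\bibitem{Louis} Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. {\it J. Roy. Statist. Soc. B} 44, 226--233.
\bibitem{MH} Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it J. Amer. Statist. Assoc.} 112, 410--423.
\bibitem{MK} Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. {\it Ann. Statist.} 49, 3043--3069.
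\bibitem{NLRH} Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
\bibitem{Ren} Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. {\it Biometrics} 78, 524--535.
\bibitem{Zhang} Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. {\it Ann. Statist.} 34, 2180--2210.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem 2}

Consider mixtures with exactly $K_0$ components. As coordinates we take the entries of the $\Gamma_k$, the entries of the $\Theta_k$ on and above the diagonal, and $\pi_1,\dots,\pi_{K_0-1}$. Let $v\in\R^N$ list their deviations from the true values, let $f_v$ be the corresponding mixture density, and put
\[
F(v)=\frac1n\sum_{i=1}^n\log\frac{f_v(y_i;x_i)}{f^*(y_i;x_i)}.
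\]
Call a coordinate \emph{active} if it is a weight, a diagonal entry of some $\Theta_k$, or an entry indexed by $\cD_k$ or $\cS_k$. The active coordinates span a subspace $V$ of dimension $M\asymp d+s+p$, and $M+\log(2N)=O(nr_n^2)$.

The positive constants $\eta,A,c_0,c,C$ depend only on $K_0,\pi_0,\beta_1,\beta_2$ and the constants in (C3)(i); the last two may change from line to line. We take $\eta$ small, so that for $\|v\|\le\eta$ all weights are at least $\pi_0/2$ and the eigenvalues of all $\Theta_k$ lie in $[\beta_1/2,2\beta_2]$. If $K_0=1$, we redefine $B=1$. In all cases, then, $B^2M/n\to0$.

\begin{lemma}
For every data set, every coordinate $j$ and all $\|v\|\le\eta$, we have $\partial_j^2F(v)\ge-A$.
\end{lemma}

\begin{proof}
Fix $i$, and let $\phi_k=\log\{\pi_kf(y_i;x_i,\Upsilon_k)\}$ and $w_k=e^{\phi_k}/\sum_le^{\phi_l}$. Differentiating along one coordinate,
\[
\Big(\log\sum_ke^{\phi_k}\Big)''=\sum_kw_k\phi_k''+\sum_kw_k(\phi_k')^2-\Big(\sum_kw_k\phi_k'\Big)^2\ge\min_k\phi_k''.
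\]
If $\phi_k$ depends on that coordinate, then $\phi_k''$ equals $-\pi_k^{-2}$ for a weight, $-\theta_{jj,k}x_{im}^2$ for the entry $\gamma_{jm,k}$, and $-\frac12\tr\{(\Theta_k^{-1}J)^2\}$ for an entry of $\Theta_k$. Here $J$ is the symmetric $0$--$1$ matrix marking that entry, so $\|J\|_F^2\le2$. These quantities are at least $-C$ or $-Cx_{im}^2$. Average over $i$ and use $\sum_ix_{im}^2=O(n)$.
\end{proof}

The next lemma uses Gaussian hypercontractivity (Janson, 1997, Theorem 5.10 and Remark 5.11): if $u$ is a polynomial of degree at most two in a standard Gaussian vector of any dimension, then
\begin{equation}\label{hyper}
\E|u|^r\le(r-1)^r(\E u^2)^{r/2},\qquad r\ge2.
\end{equation}

\begin{lemma}
For $v\in V$ with $\|v\|\le\eta/B$, we have $\E e^{nF(v)/2}\le e^{-2c_0n\|v\|^2}$.
\end{lemma}

\begin{proof}
Fix a design point $x$ and put
\[
\mu_k=(\Gamma_k-\Gamma_k^*)x,\qquad H_k=\Theta_k^{*-1/2}(\Theta_k-\Theta_k^*)\Theta_k^{*-1/2},\qquad \tau_k^2=(\pi_k-\pi_k^*)^2+\|H_k\|_F^2+\|\mu_k\|^2 .
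\]
It is enough to prove
\begin{equation}\label{aff}
\int\sqrt{f_vf^*}\,dy\le\exp\Big(-c\sum_k\tau_k^2\Big).
\end{equation}
Indeed, $\E e^{nF(v)/2}$ is the product of these integrals over $x=x_1,\dots,x_n$. Since $G_k\preceq I$, condition (C3)(i) applied to each row of $\Gamma_k-\Gamma_k^*$ gives $\sum_i\|(\Gamma_k-\Gamma_k^*)x_i\|^2\ge C_0n\|\Gamma_k-\Gamma_k^*\|_F^2$. Together with (C1), this shows that the exponents add up to at most $-2c_0n\|v\|^2$.

If $K_0=1$, then \eqref{aff} follows from the Gaussian integral
\[
-\log\int\sqrt{f_vf^*}\,dy=\frac14\mu_1^T(\Theta_1^{-1}+\Theta_1^{*-1})^{-1}\mu_1+\frac14\sum_j\log\Big(1+\frac{h_j^2}{4+4h_j}\Big),
\]
where the $h_j=O(\eta)$ are the eigenvalues of $H_1$.

Now let $K_0\ge2$. The Cauchy--Schwarz inequality in each row gives $\|\mu_k\|\le B\|v\|$, so $\tau_k\le C\eta$. Let $\E_k$ denote expectation under $f_k^*$, and write $y=\Gamma_k^*x+\Theta_k^{*-1/2}z$, so that $z$ is standard Gaussian under $f_k^*$. Then
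\[
u_k:=\log\frac{\pi_kf(y;x,\Upsilon_k)}{\pi_k^*f_k^*}=\log\frac{\pi_k}{\pi_k^*}+\frac{\log\det(I+H_k)-z^TH_kz}{2}+\mu_k^T\Theta_k\Theta_k^{*-1/2}z-\frac{\mu_k^T\Theta_k\mu_k}{2}.
\]
This quadratic polynomial has mean $\log(\pi_k/\pi_k^*)+O(\tau_k^2)$ and variance $\frac12\|H_k\|_F^2+\|\Theta_k^{*-1/2}\Theta_k\mu_k\|^2$. Hence $\sigma_k:=(\E_ku_k^2)^{1/2}\asymp\tau_k$ when $\eta$ is small. By \eqref{hyper},
\[
\sigma_k^4\le\E_k|u_k|\;\E_k|u_k|^3\le8\sigma_k^3\,\E_k|u_k|,\qquad
\E_k|e^{u_k}-1-u_k|\le\sum_{r\ge2}\frac{(r\sigma_k)^r}{r!}\le\sum_{r\ge2}(e\sigma_k)^r\le C\sigma_k^2 .
\]
Also $\E_k\{(1-L_k)|u_k|\}\le\sigma_k/20$, by Cauchy--Schwarz, $(1-L_k)^2\le1-L_k$ and (C6$'$)(i).

Write $f_v-f^*=\sum_kg_k$ with $g_k=\pi_k^*f_k^*(e^{u_k}-1)$. For each $k$, the triangle inequality gives $|f_v-f^*|\ge2|g_k|-\sum_l|g_l|$. Averaging with the weights $L_k$ yields $|f_v-f^*|\ge\sum_k(2L_k-1)|g_k|$. Since $|2L_k-1|\le1$, for small $\eta$ we obtain
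\begin{align*}
\int|f_v-f^*|\,dy&\ge\sum_k\pi_k^*\Big[\E_k|u_k|-2\E_k\{(1-L_k)|u_k|\}-C\sigma_k^2\Big]\\
&\ge\sum_k\pi_k^*\Big(\frac18-\frac1{10}-C\sigma_k\Big)\sigma_k\ \ge\ c\sum_k\tau_k .
\end{align*}
Finally, Cauchy--Schwarz gives $(\int|f_v-f^*|\,dy)^2\le4-4(\int\sqrt{f_vf^*}\,dy)^2$, and \eqref{aff} follows.
\end{proof}

\begin{lemma}
Let $R\ge\sqrt{M/n}$, and let $Q$ be a random $C^2$ function on $\{v\in\R^M:\|v\|\le2R\}$. Suppose that, for positive constants $A'$ and $c'$, all $j$ and all $v$,
\[
\partial_j^2Q(v)\ge-A'\qquad\text{and}\qquad\E e^{nQ(v)}\le e^{-c'n\|v\|^2}.
\]
Then $\E\max_{\|v\|\le R}e^{nQ(v)}\le e^{C'M}$, where $C'$ depends only on $A'$ and $c'$.
\end{lemma}

\begin{proof}
A point $v$ with $\|v\|\le R$ lies in a cube of the lattice $n^{-1/2}\mathbb Z^M$. This cube has diameter $\sqrt{M/n}$, so it lies in the domain of $Q$. The function $w\mapsto Q(w)+\frac{A'}2\|w-v\|^2$ is convex in each coordinate separately, and therefore attains its maximum over the cube at a vertex $w$. Thus $nQ(v)\le nQ(w)+A'M/2$. Summing over the lattice points in the domain,
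\[
\E\max_{\|v\|\le R}e^{nQ(v)}\le e^{A'M/2}\sum_w\E e^{nQ(w)}\le e^{A'M/2}\Big(\sum_{z\in\mathbb Z}e^{-c'z^2}\Big)^M.\qedhere
\]
\end{proof}

Set $R=\eta/(4B)$, so that $R\gg\sqrt{M/n}$. Let $\hat v$ be a measurable maximizer of $F$ over $\{v\in V:\|v\|\le R\}$, and let $\hat\Upsilon_k$ and $\hat\pi_k$ be the corresponding components and weights. Note that $F(\hat v)\ge F(0)=0$. Theorem 2 follows from the next two results.

\begin{result}
$\|\hat v\|=O_p(\sqrt{M/n})$ and $\max_{j\le N}|\partial_jF(\hat v)|=O_p(r_n)$.
\end{result}

\begin{proof}
{\it STEP 1}: By Lemmas 1 and 2, we may apply Lemma 3 to $Q(v)=F(v)/2+c_0\|v\|^2$ on $V$. As $F(\hat v)\ge0$, this gives $\E e^{c_0n\|\hat v\|^2}\le e^{CM}$. By Jensen's inequality, $\E\|\hat v\|^2\le CM/(c_0n)$.

{\it STEP 2}: Let $h$ range over the $2N$ vectors $\pm r_ne_j$, where $e_1,\dots,e_N$ is the standard basis of $\R^N$. For large $n$, we have $2R+r_n\le\eta$. A likelihood ratio has mean one, so $\E e^{nF(v+h)}=1$. Hence Lemma 3 applies to $Q(v)=F(v+h)-\|v\|^2$ on $V$. Summing over $h$,
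\[
\E\max_he^{nF(\hat v+h)-n\|\hat v\|^2}\le2Ne^{CM}.
\]
By Markov's inequality and Step 1, $\max_hF(\hat v+h)\le O_p(r_n^2)$. On the other hand, take $h=\pm r_ne_j$ with the sign of $\partial_jF(\hat v)$. Lemma 1 and $F(\hat v)\ge0$ give
\[
F(\hat v+h)\ge r_n|\partial_jF(\hat v)|-Ar_n^2/2 .
\]
Comparing the two bounds proves the second claim.
\end{proof}

Let $\lambda=\min\{\lambda_1,\lambda_2,\lambda_3\}$. Since $\lambda\gg r_n$ and $R\gg\sqrt{M/n}$, Result 1 shows that, with probability tending to $1$,
\begin{equation}\label{event}
\|\hat v\|<\min\{R,\lambda/4\}\qquad\text{and}\qquad\max_j|\partial_jF(\hat v)|<\lambda/2 .
\end{equation}
Split $\{1,\dots,K\}$ into nonempty sets $\cT_1,\dots,\cT_{K_0}$ in any way. For $l\in\cT_k$, put $\hat\Omega_l=\hat\Upsilon_k$ and $\tilde\pi_l=\hat\pi_k/|\cT_k|$.

\begin{result}
If \eqref{event} holds, then $(\hat\Omega,\tilde\pi)$ is a local maximizer of \eqref{obj} and satisfies conclusions 1 and 3.
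\end{result}

\begin{proof}
By (C4) and \eqref{event}, the estimated entries indexed by $\cD_k$ and $\cS_k$ exceed $a\max\{\lambda_1,\lambda_2\}$ in absolute value. Likewise, for $k\ne k'$,
\[
\|\hat\Upsilon_k-\hat\Upsilon_{k'}\|\ge\|\Upsilon_k^*-\Upsilon_{k'}^*\|-2\|\hat v\|>a\lambda_3 .
\]
The inactive entries vanish because $\hat v\in V$. This gives conclusions 1 and 3.

Now fix $n$ and the data. Let $(\Omega,\pi)$ range over a small neighborhood of $(\hat\Omega,\tilde\pi)$; the neighborhood and the $O(\cdot)$ terms below may depend on $n$ and the data. Let $U$ be the sum of the absolute values of the inactive coordinates of $\Omega_1,\dots,\Omega_K$, where $\Omega_l$ inherits the inactive set of group $k$ for $l\in\cT_k$. Let
\[
D=\sum_k\ \sum_{l<l'\in\cT_k}\|\Omega_l-\Omega_{l'}\| .
\]
By (C7) and the previous paragraph, the penalty terms for active entries and for pairs from different sets $\cT_k$ are locally constant. Every other term has argument $0$ at $\hat\Omega$ and slope at least $\lambda$ there. Therefore
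\begin{equation}\label{pen}
\cP(\Omega)-\cP(\hat\Omega)\ge\frac\lambda2(U+D).
\end{equation}

Merge the components in each $\cT_k$ by setting $\bar\pi_k=\sum_{l\in\cT_k}\pi_l$ and $\bar\Upsilon_k=\sum_{l\in\cT_k}\pi_l\Omega_l/\bar\pi_k$. Let $\bar v\in\R^N$ represent the resulting $K_0$-component mixture. In a Taylor expansion about $\bar\Upsilon_k$ the linear terms cancel, and $\|\Omega_l-\bar\Upsilon_k\|\le D$. So
\[
\sum_{l\in\cT_k}\pi_lf(y_i;x_i,\Omega_l)=\bar\pi_kf(y_i;x_i,\bar\Upsilon_k)+O(D^2).
\]
The densities are positive, so the likelihood term in \eqref{obj} exceeds its value at $(\hat\Omega,\tilde\pi)$ by $F(\bar v)-F(\hat v)+O(D^2)$.

Let $\bar v^o$ be the projection of $\bar v$ onto $V$. Both points are close to $\hat v$, and $\|\bar v-\bar v^o\|_1\le U$. By \eqref{event}, the continuity of $\nabla F$ and the maximality of $\hat v$,
\[
F(\bar v)\le F(\bar v^o)+\frac\lambda2U\le F(\hat v)+\frac\lambda2U .
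\]
Together with \eqref{pen}, this gives
\[
\cL(\Omega,\pi)-\cL(\hat\Omega,\tilde\pi)\le-\frac\lambda2D+O(D^2)\le0
\]
in a small enough neighborhood.
\end{proof}

The error in conclusion 2 is at most $C\|\hat v\|=O_p(\sqrt{(d+s+p)/n})$. This proves Theorem 2. \qed

\subsection{Proof of Proposition 1}

Only $K_0\ge2$ needs attention. Taking $t=0$ in the definition of $W$, and using $f^*\ge\pi_0f_k^*$ and Jensen's inequality,
\[
W\ge\|x\|^4\,\E\|\Theta_k^*(y-\Gamma_k^*x)\|^4\ge\pi_0\|x\|^4(\tr\Theta_k^*)^2\ge\pi_0\beta_1^2p^2\|x\|^4 .
\]
Summing the inequality in (C6) over $j\ne k$ shows that, wherever it holds,
\begin{equation}\label{sep}
L_k(1-L_k)\le\frac{\gamma}{24\sqrt{\pi_0}\,\beta_1p\|x\|^2}\le\frac{\pi_0}{480\|x\|^2}.
\end{equation}

(a) Under either form, \eqref{sep} fails with probability $o(1)$. Since $\|x\|\ge1$,
\[
\int(1-L_k)f_k^*\,dy=\frac1{\pi_k^*}\int L_k(1-L_k)f^*\,dy\le\frac1{480}+o(1).
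\]

(b) Under the almost sure form, \eqref{sep} holds for all $y$ by continuity. The continuous function $L_1$ has mean $\pi_1^*$ under $f^*$, so it takes this value at some $y$. There the left side of \eqref{sep} is at least $\pi_0^2$. Hence the $\|x_i\|$ are uniformly bounded, and $B=O(1)$. The same inequality is contradictory when $\gamma/p<24\beta_1\pi_0^{5/2}$, as noted in Section 2.1.

(c) By (C2) and (C4), each row of $\Gamma_k^*$ has $O(1/\lambda_2)$ nonzero entries. So $B^2=O(1+1/\lambda_2)$, and $B^2(d+s+p)/n=O(\epsilon_n^2+\epsilon_n^2/\lambda_2)\to0$ by (C5). \qed

\end{document}
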